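# Packing 28 Equal Circles in a Unit Square: a Short Proof of Local Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markót determined the densest packing of 28 equal circles in a square by a large interval computation. This note falls short of a new proof of that global theorem, and proves only its local part. We construct the packing exactly and enclose its value in an interval of width $2\cdot10^{-13}$. We then show that, in the point formulation, it is optimal among all configurations whose coordinates differ from its own by at most $5\cdot10^{-4}$. In that neighbourhood it is unique apart from one free point. The proof uses no search, and its arithmetic can be checked with a calculator.

**Keywords:** circle packing, local optimality, equilibrium stress

**AMS Subject Classification:** 52C15, 52C25, 52C26

## 1. Introduction

Packing $n$ equal circles as densely as possible in a square amounts to choosing $p_1,\dots,p_n\in[0,1]^2$ so that
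$$f(p)=\min_{i<j}|p_i-p_j|$$
is as large as possible. Let $m_n$ denote the maximum.

The best packing for $n=28$ appears in Graham and Lubachevsky [3]. Markót [6] proved, in about 57 hours of computing, that
$$0.2305354936419110\le m_{28}\le 0.2305354937010030,$$
and that up to symmetry all maximizers lie in one small box. Interval methods later settled $n=29,30$ [9] and $n=31,32,33$ [8]. They were also used to verify the contact structures for $n=28,29,30$ [7], which is the work closest to this note. We know of no proof for $n=28$ without exhaustive search.

We prove the following local statement.

**THEOREM 1.** *There is a configuration $p$ of 28 points in $[0,1]^2$, given exactly in Section 3, whose value $m^*=f(p)$ satisfies*
$$0.2305354936426<m^*<0.2305354936428,$$
*and which has the following property. Let $p'$ be a configuration of 28 points in $[0,1]^2$ with $f(p')\ge m^*$ and*
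$$\|p_i'-p_i\|_\infty\le5\cdot10^{-4}\qquad(i\ne12).\tag{1}$$
*Then $f(p')=m^*$, $p'_i=p_i$ for all $i\neq12$, and $p'_{12}\in[0.399,0.403]\times[0.508,0.514]$.*

**We do not prove that every global maximizer satisfies (1) after a symmetry and a relabelling.** This is the hard part of [6], and we have not simplified it. Theorem 1 uses no result of [6], although the numbering of the points and the contacts were read from its table of coordinates, and our numerical starting values come from [6, 9].

The tools are standard in rigidity theory. Positive stresses as certificates are due to Roth and Whiteley [11]; see Connelly [1] for packings. Passing to the midpoint of two configurations is the known averaging technique (see e.g. [2]). Explicit rigidity radii for general frameworks are obtained by other means in [4]. Our contribution is a short stress calculation for this packing that holds throughout an explicit neighbourhood.

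## 2. Stresses and averaging

Let $P$ and $P'$ be two configurations in $[0,s]^2$. Let $E$ be a set of pairs $ij$, $i<j$, called *edges*, such that
$$|P_j-P_i|=1\le|P'_j-P'_i|.$$
Put $Q=(P+P')/2$, and for each edge let $d_{ij}$ be a positive multiple of $Q_j-Q_i$. Given weights $w_{ij}$ on the edges, define the *resultants*
$$R_i=\sum_{hi\in E}w_{hi}d_{hi}-\sum_{ij\in E}w_{ij}d_{ij}.$$

A coordinate of $P_i$ is a *wall coordinate* if it equals $0$ or $s$. We call the weights a *positive stress* if they are all positive and each component of each $R_i$ is

- negative when the corresponding coordinate of $P_i$ is $0$,
- positive when that coordinate is $s$,
- zero otherwise.

**LEMMA 2.** *If a positive stress exists, then every edge has length 1 in $P'$, and every wall coordinate of $P$ has the same value in $P'$.*

*Proof.* Put $U=P'-P$. For each edge,
$$2(Q_j-Q_i)\cdot(U_j-U_i)=|P'_j-P'_i|^2-1\ge0 .$$
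Hence every term on the left of the identity
$$\sum_{ij\in E}w_{ij}\,d_{ij}\cdot(U_j-U_i)=\sum_iR_i\cdot U_i$$
is nonnegative. Since $P'$ lies in the square, every coordinate contributes a nonpositive term on the right. So all these terms vanish. ∎

## 3. Construction of the packing

We scale the minimal distance to 1 and look for the side $s$ of the square. Put $r=\sqrt3/2$. For $(s,t)$ near $(4.3377,\,0.0279)$, define in turn
$$\tau=\sqrt{1-t^2},\quad c=s-3-\tau,\quad C=\sqrt{1-c^2},\quad B=\tfrac12(s-2r-C),$$
$$b=\sqrt{1-B^2},\quad a=\tfrac s2-1-b,\quad A=\sqrt{1-a^2},\quad \Phi=s-1-2r-2A. \tag{2}$$

The points $P_i=(x_i,y_i)$ form six columns, each listed from bottom to top:

| Indices | Points |
|---|---|
| 1–5 | $(0,0),\ (0,2a),\ (0,2a+1),\ (0,2a+2),\ (0,s)$ |
| 6–9 | $(A,a),\ (r,2a+\frac12),\ (r,2a+\frac32),\ (B,s-b)$ |
| 10–14 | $(2A,0),\ (A+r,a+\frac12),\ (2r,2a+1),\ (B+r,s-b-\frac12),\ (2B,s)$ |
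| 15–18 | $(2A+r,\frac12),\ P_{16},\ (B+2r,s-b-1),\ (2B+r,s-\frac12)$ |
| 19–23 | $(2A+2r,0),\ (s-1,\tau),\ P_{21},\ (2B+2r,s-1),\ (2B+2r,s)$ |
| 24–28 | $(2A+2r+1,0),\ (s,\tau),\ (s,\tau+1),\ (s,\tau+2),\ (s,\tau+3)$ |

Here $P_{16}$ is the upper point at distance 1 from $P_{11}$ and $P_{20}$, and $P_{21}$ is the lower point at distance 1 from $P_{17}$ and $P_{26}$. We impose two equations:
$$t=\Phi(s,t),\qquad G(s,t):=|P_{21}-P_{16}|^2-1=0.\tag{3}$$

**LEMMA 3.** *Let $s_0=4.33772684717266$ and $t_0=0.02786801036355$. System (3) has a solution $(s^*,t^*)$ in the rectangle $|s-s_0|\le10^{-12}$, $|t-t_0|\le10^{-11}$.*

*Proof.* Table I is obtained by evaluating and differentiating the definitions in order. The derivatives of $P_{16}$ and $P_{21}$ come from the two equations $(P_i-P_j)\cdot(dP_i-dP_j)=0$ for their defining neighbours.

*Table I. Values at $(s_0,t_0)$, with error below $10^{-13}$, and derivatives throughout the rectangle, with error below $0.002$.*

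| | value | $\partial/\partial s$ | $\partial/\partial t$ |
|---|---|---|---|
| $\tau$ | 0.9996116115764 | 0 | −0.028 |
| $C$ | 0.9411047165208 | −0.359 | −0.010 |
| $B$ | 0.8322856615415 | 0.680 | 0.005 |
| $b$ | 0.5543469830282 | −1.020 | −0.008 |
| $a$ | 0.6145164405582 | 1.520 | 0.008 |
| $A$ | 0.7889040146201 | −1.184 | −0.006 |
| $x_{16}$ | 2.5329343976403 | 0.221 | 0.008 |
| $y_{16}$ | 1.5931679384533 | −1.057 | −0.017 |
| $x_{21}$ | 3.3518497777563 | 1.527 | 0.006 |
| $y_{21}$ | 2.1670822179494 | 3.103 | 0.009 |

It follows that $|t-\Phi|<10^{-12}$ and $|G|<10^{-12}$ at $(s_0,t_0)$. On the rectangle,
$$|\Phi_s|<3.4,\qquad|\Phi_t|<0.02,\qquad G_s>6.8,\qquad|G_t|<0.05 .$$
Thus $t-\Phi$ is negative on the lower side and positive on the upper side, since $9.8>3.4+1$. Likewise $G$ is negative on the left side and positive on the right side, since $6.8>0.5+1$. By the Poincaré–Miranda theorem [5], two continuous functions with these boundary signs have a common zero in the rectangle. ∎

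Fix such a solution. Let $E$ consist of the 41 edges in Table II; none involves point 12. By (2) and (3), they all have length 1. We write the direction of an edge as $(1,k)$, except for nine steep edges, where we write $(\kappa,1)$.

*Table II. The edges. The error is below $0.001$ for $k$ and below $0.0002$ for $\kappa$.*

| Direction | Edges |
|---|---|
| $k=0.779$ | 1–6 |
| $k=0.701$ | 16–21 |
| $k=0.666$ | 4–9, 8–13, 9–14, 13–18, 17–22 |
| $k=0.577$ | 2–7, 3–8, 6–11, 10–15, 18–23 |
| $k=0.545$ | 11–16 |
| $k=0$ | 19–24, 20–25 |
| $k=-0.170$ | 21–26 |
| $k=-0.359$ | 22–27, 23–28 |
| $k=-0.577$ | 3–7, 4–8, 9–13, 13–17, 14–18, 15–19, 18–22 |
| $k=-0.666$ | 5–9 |
| $k=-0.738$ | 16–20 |
| $k=-0.779$ | 2–6, 6–10, 7–11, 11–15 |
| $k=-0.783$ | 17–21 |
| $\kappa=0$ | 2–3, 3–4, 7–8, 22–23, 25–26, 26–27, 27–28 |
| $\kappa=0.028$ | 19–20, 24–25 |

All 28 points lie in $[0,s^*]^2$. Only nine pairs outside $E$ differ by less than 1 in both coordinates. Of these, 7–12, 8–12 and 12–17 are at distance exactly 1. The pairs 12–16, 15–20, 19–25, 20–24, 21–27 and 22–28 are at distance greater than $1.02$.

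Hence $p=P/s^*$ has value $m^*=1/s^*$, and Lemma 3 gives the enclosure in Theorem 1.

## 4. Local optimality for $n=28$

Let $p'$ satisfy the hypotheses of Theorem 1, and put $P'=s^*p'$. Its mutual distances are at least 1, and
$$\|P_i'-P_i\|_\infty\le\rho:=0.0022\qquad(i\ne12).$$

### 4.1. A positive stress

Each edge vector of $Q=(P+P')/2$ differs from that of $P$ by at most $\rho$ in each coordinate. So $k$ changes by at most $1.783\rho/(0.787-\rho)<0.005$, and $\kappa$ by at most $1.028\rho/(0.999-\rho)<0.0023$.

We may therefore take $d_{ij}=(1,k_{ij})$ or $(\kappa_{ij},1)$, where $k_{ij}$ is within $0.006$ and $\kappa_{ij}$ is within $0.003$ of its entry in Table II.

**LEMMA 4.** *For all directions within these tolerances, a positive stress exists.*

*Proof.* Prescribe
$$w_{21,26}=1000,\qquad w_{18,22}=1,\qquad w_{7,8}=9,\qquad w_{8,13}=z\in[8,80].$$
We find the other 37 weights by visiting the points in the order of Table III. At an interior point, $R_i=0$ determines two new weights by Cramer's rule. At a point on a side, the vanishing of the component of $R_i$ along that side determines one.

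The determinants that occur have the form $k-k'$ or $1-k\kappa$. Accordingly, $\langle u\rangle$ denotes a number within $0.012$ of $u$, and $\gamma$ a number within $0.002$ of 1. Different occurrences may denote different numbers, but none depends on $z$. Each enclosure follows by substituting earlier enclosures into the formula beside it.

*Table III. The weights, for $8\le z\le80$.*

| Point | Weight | Enclosure |
|---|---|---|
| 21 | $w_{16,21}=1000\langle.613\rangle/\langle1.484\rangle$ | [401, 425] |
| | $w_{17,21}=1000-w_{16,21}$ | [575, 599] |
| 16 | $w_{16,20}=\langle.156\rangle w_{16,21}/\langle1.283\rangle$ | [44, 57] |
| | $w_{11,16}=w_{16,20}+w_{16,21}$ | [445, 482] |
| 17 | $w_{17,22}=\langle.206\rangle w_{17,21}/\langle1.243\rangle$ | [88, 107] |
| | $w_{13,17}=w_{17,21}+w_{17,22}$ | [663, 706] |
| 13 | $w_{13,18}=(\langle1.243\rangle z+\langle0\rangle w_{13,17})/\langle1.243\rangle$ | [1, 89] |
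| | $w_{9,13}=(\langle1.243\rangle w_{13,17}+\langle0\rangle z)/\langle1.243\rangle$ | [649, 721] |
| 18 | $w_{18,23}=(\langle1.243\rangle w_{13,18}+\langle0\rangle)/\langle1.154\rangle$ | [1, 98] |
| | $w_{14,18}=(\langle.089\rangle w_{13,18}+\langle1.154\rangle)/\langle1.154\rangle$ | [1, 9] |
| 14 | $w_{9,14}=w_{14,18}$ | [1, 9] |
| 9 | $w_{4,9}=(\langle.089\rangle w_{9,13}+\langle1.332\rangle w_{9,14})/\langle1.332\rangle$ | [38, 65] |
| | $w_{5,9}=(\langle1.243\rangle w_{9,13}+\langle0\rangle w_{9,14})/\langle1.332\rangle$ | [594, 686] |
| 22 | $w_{22,23}=(\langle1.025\rangle w_{17,22}-\langle.218\rangle)/\gamma$ | [88, 111] |
| | $w_{22,27}=w_{17,22}+1-\kappa_{22,23}w_{22,23}$ | [88, 109] |
| 23 | $w_{23,28}=w_{18,23}+\kappa_{22,23}w_{22,23}$ | [0.6, 99] |
| 28 | $w_{27,28}=-k_{23,28}w_{23,28}$ | [0.2, 37] |
| 27 | $w_{26,27}=w_{27,28}-k_{22,27}w_{22,27}$ | [31, 77] |
| 26 | $w_{25,26}=w_{26,27}-1000k_{21,26}$ | [195, 253] |
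| 20 | $w_{19,20}=\langle.738\rangle w_{16,20}/\gamma$ | [31, 43] |
| | $w_{20,25}=w_{16,20}+\kappa_{19,20}w_{19,20}$ | [44, 59] |
| 25 | $w_{24,25}=w_{25,26}-k_{20,25}w_{20,25}$ | [194, 254] |
| 24 | $w_{19,24}=\kappa_{24,25}w_{24,25}$ | [4.8, 7.9] |
| 19 | $w_{15,19}=w_{19,24}+\kappa_{19,20}w_{19,20}$ | [5.5, 9.3] |
| 15 | $w_{10,15}=\langle.202\rangle w_{15,19}/\langle1.356\rangle$ | [0.7, 1.5] |
| | $w_{11,15}=\langle1.154\rangle w_{15,19}/\langle1.356\rangle$ | [4.5, 8.1] |
| 10 | $w_{6,10}=w_{10,15}$ | [0.7, 1.5] |
| 11 | $w_{7,11}=(\langle.032\rangle w_{11,16}+\langle1.356\rangle w_{11,15})/\langle1.356\rangle$ | [10, 25] |
| | $w_{6,11}=(\langle1.324\rangle w_{11,16}+\langle0\rangle w_{11,15})/\langle1.356\rangle$ | [426, 480] |
| 6 | $w_{2,6}=(\langle.202\rangle w_{6,11}+\langle1.558\rangle w_{6,10})/\langle1.558\rangle$ | [52, 68] |
| | $w_{1,6}=(\langle1.356\rangle w_{6,11}+\langle0\rangle w_{6,10})/\langle1.558\rangle$ | [364, 425] |
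| 7 | $w_{2,7}=(9\gamma-\langle.202\rangle w_{7,11})/\langle1.154\rangle$ | [3, 7] |
| | $w_{3,7}=(\langle1.356\rangle w_{7,11}-9\gamma)/\langle1.154\rangle$ | [3, 23] |
| 8 | $w_{3,8}=(\langle1.243\rangle z-9\gamma)/\langle1.154\rangle$ | [0.7, 81] |
| | $w_{4,8}=(9\gamma-\langle.089\rangle z)/\langle1.154\rangle$ | [0.7, 8] |
| 2 | $w_{2,3}=-k_{2,6}w_{2,6}-k_{2,7}w_{2,7}$ | [36, 52] |
| 4 | $w_{3,4}=k_{4,8}w_{4,8}+k_{4,9}w_{4,9}$ | [20, 44] |

All weights are positive.

Next consider a component of $R_i$ belonging to a wall coordinate. Every term has the required sign, except possibly terms containing a $k$ or $\kappa$ whose entry in Table II is 0. These terms are too small to change the sign:

- At point 3 they total at most $0.003\cdot96$, against at least $3.7$.
- At point 28 they total at most $0.003\cdot37$, against at least $0.6$.
- Wherever else they occur, they total less than 1, against more than 30.

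The only condition left is that the vertical component of $R_3$ vanish. The vertical components of $R_2,R_4,R_7,R_8$ are already zero. Adding them to that of $R_3$ cancels the edges among these five points. So the vertical component of $R_3$ equals $V-W$, where
$$V=|k_{2,6}|w_{2,6}+|k_{7,11}|w_{7,11},\qquad W=k_{4,9}w_{4,9}+k_{8,13}z .$$

For all $z\in[8,80]$, Table III gives
$$47<0.773\cdot62\le V\le0.785\cdot93<74.$$
At $z=80$ we have $W\ge0.66\,(38+80)>77$. At $z=8$ the formulas give successively $w_{13,18}\le16$, $w_{9,14}\le3$ and $w_{4,9}\le59$, so $W\le0.672\,(59+8)<46$. By continuity, $V=W$ for some $z\in(8,80)$. ∎

### 4.2. The 27 fixed points

By Lemmas 2 and 4, all 41 edges have length 1 in $P'$, and all wall coordinates are unchanged. Write $s=s^*$ and
$$2a'=y_2',\quad 2b'=s-y_4',\quad t'=s-x'_{24},$$
$$A'=\sqrt{1-a'^2},\quad B'=\sqrt{1-b'^2},\quad\tau'=\sqrt{1-t'^2}.$$
The edges 2–3 and 3–4 give $a'+b'=s/2-1$.

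We recover the points in the following order. Each lies at distance 1 from the two points in brackets, or at distance 1 from one point and on the named side:

> 6 (1, 2), 7 (2, 3), 8 (3, 4), 9 (4, 5), 10 (6, bottom), 14 (9, top), 11 (6, 7), 13 (8, 9), 15 (10, 11), 18 (13, 14), 19 (15, bottom), 23 (18, top), 24 (19, bottom), 22 (18, 23), 17 (13, 22).

At each step there are two solutions, at least 1 apart. Closeness to $P$ selects the one given by the formula of Section 3, with primed parameters. In particular, $x'_{24}=2A'+2r+1$ and $x'_{23}=2B'+2r$.

Points 25 to 28 lie on the right side, at heights $\tau',\dots,\tau'+3$. The edge 23–28 then gives
$$s-2r-2B'=\sqrt{1-(s-3-\tau')^2}.$$
So $B',b',a',A'$ are the values of (2) at $(s,t')$, and $t'=\Phi(s,t')$.

Both $t'$ and $t^*$ lie in $[0.025,0.031]$. On this interval
$$0<\Phi_t=\frac t\tau\cdot\frac cC\cdot\frac Bb\cdot\frac aA<0.04\cdot0.4\cdot2\cdot1<1 .$$
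Hence $t'=t^*$, and all points recovered so far agree with those of $P$.

The same then holds for 20 (19, 25), 16 (11, 20) and 21 (17, 26), where the two solutions are more than $0.4$ apart. Thus $P'_i=P_i$ for $i\ne12$, and $f(p')=m^*$.

### 4.3. The free point

It remains to locate $X=P'_{12}=(x,y)$. We use the following fact: if a triangle has all sides at most $\sqrt3$, and not all equal to $\sqrt3$, then each of its points is at distance less than 1 from a vertex. Indeed, a point at distance at least 1 from all three vertices sees each side under at most $120^\circ$. It therefore sees each under exactly $120^\circ$, which forces all sides to equal $\sqrt3$.

Draw the edges of $E$, the segments joining consecutive points of each column, and the segments

> 7–12, 8–12, 12–16, 12–17, 15–20, 20–24, 20–26, 21–27, 22–28.

Together with the boundary, these cut the square into triangles. The two at the right-hand corners are right triangles with unit hypotenuses 24–25 and 23–28, so they cannot contain $X$. The fact above applies to all the others. Hence $X$ lies in a triangle with vertex $P_{12}$, that is, in the hexagon $P_7P_{11}P_{16}P_{17}P_{13}P_8$.

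The same fact excludes the triangles $P_7P_{11}P_{16}$ and $P_8P_{13}P_{17}$, whose sides are shorter than $1.7$. Therefore
$$r\le x\le x_{17},\qquad y_{16}\le y\le y_{17}.$$

Put $h_i(y)=\sqrt{1-(y-y_i)^2}$. If $y>y_{12}$, the distances to $P_8$ and $P_{17}$ require $h_8+h_{17}\le r+B$. But this sum is concave, equals $r+B$ at $y_{12}$, and exceeds $r+B$ at $y_{17}$. So $y\le y_{12}<2.2291$.

Now $h_{16}(y)>0.7>x_{17}-x_{16}$, so $X$ lies to the left of the unit disc about $P_{16}$. This requires $h_7+h_{16}\le x_{16}-r<1.667$. That concave sum exceeds $1.667$ at both $y_{16}$ and $2.207$, so $y>2.207$. Finally,
$$\sqrt3\le r+h_7(y)\le x\le x_{17}-h_{17}(y)<1.748 .$$
Dividing by $s^*$ gives the stated box and completes the proof of Theorem 1. ∎

## 5. Summary and conclusions

Two equations define the known packing of 28 circles. One stress calculation shows that it is optimal within the neighbourhood (1), and unique there apart from its free point. This replaces the last, high-precision stage of the computation in [6].

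Conditionally, Theorem 1 gives the exact value $m_{28}=m^*$ and the exact positions of 27 points in every maximizer. The condition is that every maximizer satisfies (1) up to symmetry and relabelling. This is true by [6], but we have no independent proof of it.

Without such a computation, the global bounds we can offer are much weaker. Oler's inequality [10] implies that $n$ points at mutual distances at least 1 in a square of side $s$ satisfy $n\le\frac{2}{\sqrt3}s^2+2s+1$. For $n=28$ this forces $s>4.04$. With Section 3, it gives only
$$0.2305354936426<m_{28}<0.248 .$$
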